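\documentclass{llncs}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\Trim}{\mathsf{Trim}}
\title{A Short Proof for Super-stability in the\\
Student-Project Allocation Problem with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Student-Project Allocation problem with lecturer preferences
over Students with Ties} ({\sc spa-st}), students rank projects, lecturers
rank students, the rankings may contain ties, and both projects and lecturers
have capacities. We give a short, self-contained proof that one can find the
student-optimal super-stable matching, or determine that there is no
super-stable matching, in $O(L)$ time and space, where $L$ is the combined
length of the preference lists. This gives all the guarantees in the main
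theorem of Olaosebikan and Manlove. We prove them for a simplified algorithm,
with one loop and one deletion rule, in which a deleted pair keeps its place
until another pair displaces it. Some change of algorithm is necessary: on an
instance with seven students, the pseudocode in the arXiv version of their
paper can wrongly report that there is no super-stable matching.
\end{abstract}

\section{Introduction}
The \emph{Student-Project Allocation problem} \cite{AIM07} models a department
in which lecturers offer projects and students compete for them. A student can
take one project. Each project has a limited number of places, and each
lecturer has a further limit on the number of students across all of her
projects. In the variant {\sc spa-st}, students rank projects, lecturers rank
students, and either side may use ties.

A matching is \emph{super-stable} if every departure from it by a student and
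a lecturer would leave at least one of the two worse off. An instance need not
have such a matching. The main theorem of Olaosebikan and Manlove
\cite[Theorem~2]{OM} states that their Algorithm {\sf SPA-ST-super} decides
existence in $O(L)$ time and $O(n_1n_2)$ space, for $n_1$ students, $n_2$
projects and preference lists of combined length $L$. It also states that, when
a super-stable matching exists, every execution finds one that is best for all
the students simultaneously.

\paragraph{\textbf{Related work.}}
Irving \cite{Irv94} introduced super-stability and adapted the Gale--Shapley
algorithm \cite{GS62} to it. Irving, Manlove and Scott \cite{IMS00} extended
this to hospitals and residents. Abraham, Irving and Manlove \cite{AIM07}
solved student-project allocation without ties in linear time.

The algorithm of \cite{OM} builds on these methods. It has five deletion rules,
the last of which forms a separate phase for projects that were once full and
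have since lost students. Its correctness proof takes eight lemmas, three of
which construct infinite alternating sequences of students and projects.
Kamiyama \cite{Kam20} gave a polynomial-time algorithm for a generalisation of
{\sc spa-st} to two matroids, and has since extended it further \cite{Kam26}.
The algorithm of \cite{Kam20} also has a second deletion phase, for rejected
elements that turn out to block. Its analysis uses matroid contraction and
repeated circuit elimination, and its stated time bound is polynomial rather
than linear.

\paragraph{\textbf{Our contribution.}}
The second phase is needed because rejecting a whole tie frees several places
at once, and worse students may then use the freed capacity. We avoid freeing
it. When a project or lecturer overflows, we delete the worst tie held there
and everything below it, but we release \emph{only one} place. The other
deleted pairs that were held stay on as placeholders. A lecturer's load then
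never falls, and a super-stable matching exists exactly when the process ends
with no placeholder and with no student held twice.

Correctness follows from four short lemmas, which use no alternating sequences,
no matroid theory and no outside results. Theorem~\ref{thm:main} gives every
guarantee of \cite[Theorem~2]{OM} for this algorithm, and lowers the space
bound to $O(L)$. We do not prove these guarantees for the pseudocode printed in
\cite{OM}, because they fail for it (Section~\ref{sec:counter}).

Several ingredients are borrowed. Applying to a whole tie and deleting whole
ties come from \cite{Irv94,IMS00,OM}, and the placeholders refine the ``was once
full'' flags of \cite{IMS00,OM}. Releasing one worst student from the project,
or failing that from the lecturer, is the basic step of \cite{AIM07}. Treating
stability as a domination condition on pairs follows \cite{Fle03,Kam20}. The
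principle that rejected offers should continue to affect later choices is
familiar from the fixed-point and cumulative offer methods
\cite{Fle03,HM05}. Our counting steps are of the usual ``rural hospitals''
kind, and versions of them occur inside the proofs in \cite{OM}. What we add is
the placeholder rule, under which these steps suffice.

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:alg} presents
the algorithm, its analysis and the counterexample, and Section~\ref{sec:end}
concludes.

\section{Preliminary definitions and results}\label{sec:prelim}
\subsection{Formal definition of {\sc spa-st}}
An instance $I$ has $n_1$ students, $n_2$ projects and a set of lecturers, with
each project offered by exactly one lecturer. Each student ranks the projects
that are acceptable to her. Each lecturer ranks the students to whom at least
one of her projects is acceptable. A ranking is a strictly ordered sequence of
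\emph{ties}, which may have length one.

A \emph{pair} is a student $s$ together with a project $p$ on her list, and $E$
is the set of all pairs. We use the word \emph{host} for a project or a
lecturer. Thus $(s,p)$ has two hosts, namely $p$ and the lecturer who offers
$p$. Each host $q$ has a positive integer capacity $c_q$. Students and hosts
that occur in no pair play no part, and we take them to be omitted from the
input. The combined length $L$ of the lists satisfies
$|E|\le L\le 2|E|\le 2n_1n_2$.

For $X\subseteq E$, let $X(q)$ be the set of \emph{pairs} in $X$ that have $q$
as a host. We call $|X(q)|$ the \emph{load} of $q$. The host is
\emph{undersubscribed} in $X$ if its load is below $c_q$, \emph{full} if its
load equals $c_q$, and \emph{oversubscribed} otherwise. A \emph{matching} is a
set of pairs in which no student occurs twice and no host is oversubscribed.

\begin{definition}[Super-stability \cite{OM}]\label{def:super}
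Let $M$ be a matching, let $(s,p)\in E\setminus M$, and let $l$ offer $p$. The
pair $(s,p)$ \emph{blocks} $M$ if
\begin{enumerate}
\item[(a)] $s$ is unassigned in $M$, or ranks $p$ at least as high as her
project in $M$; and
\item[(b)] one of the following holds in $M$:
\begin{enumerate}
\item[(i)] $p$ and $l$ are both undersubscribed;
\item[(ii)] $p$ is undersubscribed, $l$ is full, and $s$ is assigned to $l$ or
is ranked by $l$ at least as high as some student assigned to $l$;
\item[(iii)] $p$ is full, and $l$ ranks $s$ at least as high as some student
assigned to $p$.
\end{enumerate}
\end{enumerate}
A matching that no pair blocks is \emph{super-stable}.
\end{definition}

\subsection{Treating projects and lecturers alike}
For pairs $e,f$ with the same lecturer, write $e\preceq f$ if she ranks the
student of $f$ at least as high as the student of $e$, and $e\prec f$ if she
ranks the student of $f$ strictly higher. The words \emph{better},
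\emph{worse} and \emph{worst}, when applied to pairs, refer to this order.

Let $M$ be a matching. A pair is \emph{$M$-desired} if it satisfies
condition~(a); this includes the pairs of $M$. A host $q$ of a pair $e$
\emph{excludes $e$ in $M$} if $q$ is full in $M$ and $e\prec g$ for every
$g\in M(q)$.

\begin{proposition}\label{prop:exclude}
A matching $M$ is super-stable if and only if every $M$-desired pair outside
$M$ is excluded in $M$ by one of its hosts.
\end{proposition}
\begin{proof}
Let $e=(s,p)\notin M$ and let $l$ offer $p$. We check that (b) fails exactly
when a host excludes $e$. If $p$ is full, then (b) fails exactly when $p$
excludes $e$; and if $l$ excludes $e$ then so does $p$, as
$M(p)\subseteq M(l)$. If $p$ is undersubscribed, then $p$ does not exclude $e$,
and (b) fails exactly when $l$ is full and ranks all her assigned students
strictly above $s$, that is, when $l$ excludes $e$.
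\qed\end{proof}

\section{A simpler algorithm for {\sc spa-st} under super-stability}
\label{sec:alg}
\subsection{Definitions relating to the algorithm}
Every pair is initially \emph{live}, and may later be \emph{deleted}. Deletion
is permanent, and deleting a pair again is allowed and has no effect. The
\emph{head} of a student's list is the set of her live pairs whose projects she
ranks highest. It is empty only if she has no live pair.

The algorithm maintains a set $H$ of \emph{held} pairs. \emph{Deleting a pair
does not remove it from $H$.} A deleted pair in $H$ is a \emph{placeholder}. It
counts towards the loads of both of its hosts, but it does not stop its student
from applying elsewhere.

\subsection{Description of the algorithm}
Algorithm {\sf SPA-ST-hold} appears as Algorithm~\ref{alg:hold}. Pairs at the
heads of the students' lists are added to $H$ one at a time. If a host
overflows, it releases one worst pair and deletes all of its pairs that are no
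better than that one. The project is checked before the lecturer. All choices
left open may be made arbitrarily.

\begin{algorithm}[ht]
\caption{Algorithm {\sf SPA-ST-hold}}\label{alg:hold}
\begin{algorithmic}[1]
\State $H\gets\emptyset$
\While{some pair $(s,p)$ at the head of a student's list is not in $H$}
  \State add $(s,p)$ to $H$, and let $l$ be the lecturer who offers $p$
  \If{$p$ is oversubscribed in $H$} $\Trim(p)$
  \ElsIf{$l$ is oversubscribed in $H$} $\Trim(l)$
  \EndIf
\EndWhile
\If{$H$ is a matching and contains no deleted pair} \Return $H$
\Else{} \Return ``no super-stable matching''
\EndIf
\Statex
\Procedure{$\Trim$}{$q$}
  \State choose a worst pair $f$ of $H(q)$ and remove it from $H$
  \State delete every pair $e\in E(q)$ with $e\preceq f$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We record three properties of every execution.
\begin{description}
\item[(P1)] \emph{Between iterations no host is oversubscribed, and no
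lecturer's load falls from one iteration to the next.} Indeed, an iteration
adds one pair and removes at most one pair, which has the same lecturer. Only
$p$ and $l$ can overflow, each by one, and removing a pair of $p$ relieves both.
\item[(P2)] \emph{There are at most $|E|$ iterations.} A pair enters $H$ only
while it is live, and it is deleted when it leaves, so it enters at most once.
\item[(P3)] \emph{When the loop ends, $H$ contains the head of every student's
list.} This is the exit condition.
\end{description}

\subsection{Example algorithm execution}\label{sec:example}
Table~\ref{tab:run} traces an execution on the instance $I_1$ of
Fig.~\ref{fig:instance}. In iteration~6, two placeholders make $l_1$ overflow
although she holds only two live pairs. Both placeholders are later displaced,
and the output is
\[
M_1=\{(s_3,p_3),(s_4,p_5),(s_5,p_5),(s_6,p_1),(s_7,p_2)\}.
\]

\begin{figure}[ht]
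\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Students' lists & Lecturers' lists & Projects offered\\
$s_1,s_2$:\; $(p_1\;p_2)$ &
  $l_1$:\; $s_6\;s_7\;(s_1\;s_2)\;s_3\;(s_4\;s_5)$ & $p_1,p_2,p_3,p_4$\\
$s_3$:\; $p_3$ & $l_2$:\; $s_4\;s_5\;s_6\;s_7$ & $p_5$\\
$s_4,s_5$:\; $p_4\;p_5$ & & \\
$s_6$:\; $p_5\;p_1$ &
  \multicolumn{2}{l}{$p_1,p_2,p_3$ have capacity 1; $p_4,p_5$ have capacity 2}\\
$s_7$:\; $p_5\;p_2$ &
  \multicolumn{2}{l}{$l_1$ has capacity 3; $l_2$ has capacity 2}\\
\hline
\end{tabular}
\caption{The instance $I_1$. Lists run from best to worst, and brackets
enclose ties.}\label{fig:instance}
\end{figure}

\begin{table}[ht]
\centering
\caption{An execution of Algorithm {\sf SPA-ST-hold} on $I_1$.}\label{tab:run}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llllll}
\hline
Iteration & Added & Call & Removed & Newly deleted & Placeholders afterwards\\
\hline
1, 2 & $(s_1,p_1),(s_1,p_2)$ & & & & none\\
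3 & $(s_2,p_1)$ & $\Trim(p_1)$ & $(s_2,p_1)$ & $(s_1,p_1),(s_2,p_1)$
  & $(s_1,p_1)$\\
4 & $(s_2,p_2)$ & $\Trim(p_2)$ & $(s_2,p_2)$ & $(s_1,p_2),(s_2,p_2)$
  & $(s_1,p_1),(s_1,p_2)$\\
5 & $(s_3,p_3)$ & & & & unchanged\\
6 & $(s_4,p_4)$ & $\Trim(l_1)$ & $(s_4,p_4)$ & $(s_4,p_4),(s_5,p_4)$
  & unchanged\\
7, 8 & $(s_4,p_5),(s_5,p_5)$ & & & & unchanged\\
9 & $(s_6,p_5)$ & $\Trim(p_5)$ & $(s_6,p_5)$ & $(s_6,p_5),(s_7,p_5)$
  & unchanged\\
10 & $(s_6,p_1)$ & $\Trim(p_1)$ & $(s_1,p_1)$ & & $(s_1,p_2)$\\
11 & $(s_7,p_2)$ & $\Trim(p_2)$ & $(s_1,p_2)$ & & none\\
\hline
\end{tabular}
\end{table}

\subsection{Correctness of Algorithm {\sf SPA-ST-hold}}
Fix an instance and an arbitrary execution. We begin by showing that a returned
matching needs no further test.

\begin{lemma}\label{lem:stable}
If the algorithm returns $H$, then $H$ is super-stable.
\end{lemma}
\begin{proof}
Let $e\notin H$ be $H$-desired. Suppose that $e$ is live. Then the head of its
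student's list is non-empty, so by (P3) it consists of her single pair in $H$.
But $e$, being live and $H$-desired, lies in that head too, a contradiction.
Hence $e$ has been deleted.

Consider the \emph{last} call $\Trim(q)$ that deletes $e$, counting repeated
deletions, and let $f\succeq e$ be the pair that it removes. We show that $q$
excludes $e$ in $H$, which suffices by Proposition~\ref{prop:exclude}. The
pairs in the final set $H(q)$ are live, so they are better than $f$, and hence
better than $e$. Also $q$ is full just after the call. It remains to show that
$q$ stays full.

For a lecturer this is (P1). If $q$ is a project, with lecturer $l$, its load
can fall over a later iteration only if $\Trim(l)$ removes a pair
$g\in H(q)$. Either $g$ was held when $f$ was chosen as a worst pair of $H(q)$,
or $g$ was added afterwards and so survived the deletions of that call. In both
cases $g\succeq f\succeq e$. So this later call $\Trim(l)$ deletes $e$,
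contrary to our choice of the last call.
\qed\end{proof}

The converse rests on the following pigeonhole observation, which we use twice.

\begin{lemma}\label{lem:count}
Let $M$ be a super-stable matching, and let $X$ be a set of $M$-desired pairs
in which no project is oversubscribed. If $|X(l)|>|M(l)|$ for a lecturer $l$,
then $l$ excludes some pair of $X(l)$ in $M$.
\end{lemma}
\begin{proof}
Some project $p$ of $l$ has $|M(p)|<|X(p)|\le c_p$. Take
$g\in X(p)\setminus M$. As $p$ is not full in $M$, it does not exclude $g$. By
Proposition~\ref{prop:exclude}, $l$ does.
\qed\end{proof}

\begin{lemma}\label{lem:safe}
Let $M$ be a super-stable matching. Every pair that enters $H$ is $M$-desired,
and no pair of $M$ is ever deleted.
\end{lemma}
\begin{proof}
We use induction on the iterations. The pair added in an iteration is at the
head of its student's list, and her pair in $M$, if she has one, is still live.
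So the added pair is $M$-desired.

Suppose that the iteration calls $\Trim(q)$. At that moment
$|H(q)|>c_q\ge|M(q)|$. We claim that some $g\in H(q)$ is worse than every pair
of $M(q)$. If $q$ is a lecturer, then no project is oversubscribed in $H$, and
Lemma~\ref{lem:count} with $X=H$ supplies $g$. If $q$ is a project, with
lecturer $l$, take any $g\in H(q)\setminus M$. By
Proposition~\ref{prop:exclude} it is excluded in $M$ by $q$ or by $l$, and
either gives the claim since $M(q)\subseteq M(l)$.

The call removes a pair $f\preceq g$ and deletes only pairs $e\in E(q)$ with
$e\preceq f$. By the claim, none of these is in $M$.
\qed\end{proof}

\begin{lemma}\label{lem:complete}
If there is a super-stable matching $M$, then the algorithm returns $H$, and
$H$ assigns the same students as $M$.
\end{lemma}
\begin{proof}
Consider $H$ when the loop ends. Its pairs are $M$-desired by
Lemma~\ref{lem:safe}. If a lecturer $l$ had $|H(l)|>|M(l)|$, she would be full
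in $M$ by Lemma~\ref{lem:count}, and so oversubscribed in $H$, contrary to
(P1). Summing over the lecturers gives $|H|\le|M|$.

Each of the $|M|$ students assigned in $M$ has a live pair, by
Lemma~\ref{lem:safe}, and therefore a live pair in $H$, by (P3). Choose one
such pair for each of them. These $|M|$ distinct pairs must make up all of $H$.
So $H$ contains no deleted pair and, by (P1), is a matching of exactly these
students.
\qed\end{proof}

It remains to bound the resources used.

\begin{lemma}\label{lem:time}
The algorithm has an implementation that takes $O(L)$ time and $O(L)$ space.
\end{lemma}
\begin{proof}
Keep one record per pair. It stores the pair's student and hosts, the ties that
contain it in the student's and lecturer's lists, and flags for ``deleted'' and
``held''. For each host $q$, keep its load and a list of $E(q)$ sorted from
worst to best. To build these lists, first group the pairs by lecturer. For
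each lecturer in turn, drop her pairs into buckets indexed by students. Then
empty those buckets in the reverse order of her preference list, appending each
pair to the lists of both its hosts. The same buckets serve every lecturer, so
this takes $O(L)$ time and space.

Each host $q$ has two pointers, which start at the worst end of its list and
never move back. A call $\Trim(q)$ advances the first pointer until it is at a
held pair, and takes that pair as $f$. It then advances the second pointer past
all pairs $e\preceq f$, deleting them. A pair passed by the first pointer is
not held and is deleted by the end of the call, so it is never held afterwards.
Thus $f$ is always a worst pair of $H(q)$. Every pair lies on two host lists,
so by (P2) all the calls together take $O(L)$ time.

Keep the pairs eligible in line~2 in a doubly linked pool, which initially
contains the first tie of each student. A pair leaves the pool when it becomes
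held or deleted. Keep also the number of live pairs in each tie of each
student's list. When this number reaches zero for her current tie, move on to
her next tie that has a live pair, if there is one, and add its live pairs to
the pool. Each tie is scanned at most once, so the pool costs $O(L)$ time in
total. The final test is one pass over the pairs.
\qed\end{proof}

\begin{theorem}\label{thm:main}
For every instance $I$ of {\sc spa-st}, Algorithm {\sf SPA-ST-hold} decides
whether $I$ has a super-stable matching. It can be implemented in $O(L)$ time
and $O(L)$ space, and hence in $O(n_1n_2)$ space. If $I$ has a super-stable
matching, then every execution returns a super-stable matching $H$ that is
\emph{student-optimal}: no super-stable matching gives a student a project that
she prefers to her project in $H$, and no super-stable matching assigns a
student who is unassigned in $H$.
\end{theorem}
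\begin{proof}
Every execution terminates by (P2), and its answer is correct by
Lemmas~\ref{lem:stable} and~\ref{lem:complete}. The bounds follow from
Lemma~\ref{lem:time} and $L\le 2n_1n_2$. Let $M$ be any super-stable matching.
By Lemma~\ref{lem:complete}, $H$ and $M$ assign the same students. By
Lemma~\ref{lem:safe}, each of them ranks her project in $H$ at least as high as
her project in $M$.
\qed\end{proof}

\subsection{The original pseudocode does not work in general}\label{sec:counter}
This section is not needed for Theorem~\ref{thm:main}. It explains why the
theorem cannot be stated for Algorithm {\sf SPA-ST-super} exactly as printed in
the arXiv version of \cite{OM}. We make no claim about its authors' software.

The matching $M_1$ of Section~\ref{sec:example} is super-stable in $I_1$, as
can be checked directly. The $M_1$-desired pairs outside $M_1$ are the four
pairs of $s_1$ and $s_2$, excluded by $p_1$ or $p_2$; the pairs $(s_4,p_4)$ and
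$(s_5,p_4)$, excluded by $l_1$; and the pairs $(s_6,p_5)$ and $(s_7,p_5)$,
excluded by $p_5$.

In Algorithm {\sf SPA-ST-super}, an oversubscribed project deletes and releases
its entire last tie. When applications cease, lines 27--34 visit each project
$p$ that was once full and is now undersubscribed. They examine the last
remaining tie in the list of $p$'s lecturer. If its students are no better than
the best student rejected from $p$, all their pairs with that lecturer are
deleted. Applications resume only after every project has been considered.

Run this algorithm on $I_1$, taking students and projects in subscript order.
Student $s_1$ fills $p_1$ and $p_2$. Then $s_2$ makes each of them overflow,
and all four pairs of these two students are deleted. The other five students
obtain their first choices with no further deletion. The list of $l_1$ is now
$s_6\;s_7\;s_3\;(s_4\;s_5)$.

Both $p_1$ and $p_2$ were once full, are now empty, and have rejected $s_1$.
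The visit to $p_1$ deletes $(s_4,p_4)$ and $(s_5,p_4)$. The last tie of $l_1$
then consists of $s_3$, so the visit to $p_2$ deletes $(s_3,p_3)$, a pair of
$M_1$. When applications resume, $s_4$ and $s_5$ displace $s_6$ and $s_7$ from
$p_5$, and the final assignment is $M_1\setminus\{(s_3,p_3)\}$. This is blocked
by $(s_3,p_3)$, so the algorithm wrongly reports that $I_1$ has no super-stable
matching.

The gap is in the proof of \cite[Lemma~3]{OM}. That proof needs every student
with a non-empty list to be provisionally assigned at the moment of deletion,
which fails for $s_4$ and $s_5$ after the visit to $p_1$.

\section{Discussion and concluding remarks}\label{sec:end}
Separating the deletion of a pair from the release of its place reduces the
algorithm for super-stability in {\sc spa-st} to one loop and one deletion
rule. It also shortens the analysis of non-existence. The inequality
$|H|\le|M|$ in Lemma~\ref{lem:complete} disposes of placeholders and of
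multiply assigned students together, where \cite{OM} has separate lemmas for
students, lecturers and projects.

We have treated only {\sc spa-st}, and only with students making the
applications. Two questions for further work are whether placeholders give an
equally short analysis of the matroid model of \cite{Kam20}, and whether they
lead to the lecturer-oriented algorithm asked for in \cite{OM}.

\end{document}
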